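# Adaptive Quantization under Security Masks: Order-Optimal One-Shot Aggregation against a Constant Fraction of Colluders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) saves traffic by giving fewer bits to clients whose gradients change slowly, and it protects their uploads with masks. This paper determines how much of the saving survives the masks. Each of $M$ clients holds a vector with coordinates in a public range $[-\sigma_m,\sigma_m]$ and sends one message of $b_m$ bits per coordinate, using keys from a trusted setup. The server may collude with a constant fraction of the clients and must learn nothing beyond the sum, in the information-theoretic sense. With $\ell_m=2^{-b_m}\sum_j\sigma_j$, the least worst-case squared error per coordinate is shown to be
$$\Theta\Big(\max_m\ell_m^2+\sum_m\ell_m\min\{\ell_m,\sigma_m\}\Big).$$
The lower bound holds in every dimension and for every such protocol, including nonlinear and variable-length vector codes. A coordinatewise scheme attains it and resists all coalitions. Two consequences follow, each up to a constant number of bits per coordinate. With equal ranges, $\log_2M$ extra bits are necessary on average to match the accuracy of ordinary unmasked quantization. With unequal ranges, adaptive precision saves at most half of the masked traffic, and it saves nothing if every $\sigma_m^2$ is at least $1/M$ times the target error.

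## 1 Introduction

FL trains a model on data that remain on the clients' devices. Its main cost is the repeated upload of high-dimensional gradients. These gradients also expose the data, so they are often masked in a way that lets the server recover only their sum [3]. Masking lengthens the messages: the standard protocol adds about $\log M$ bits to each coordinate.

Much work has gone into shortening the uploads. Lazily Aggregated Quantization [2] sends only the gradient *innovation*, the change since the last upload, and skips small innovations. Motivated in part by the cost of masks, Mao et al. [1] proposed the Adaptive Quantized Gradient (AQG) method, in which smaller innovations receive fewer bits. They report further savings of 25%–50%, but their bit counts concern unmasked messages. HeteroSAg [4] combines masks with unequal precisions, at the price of revealing segments of partial sums.

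Existing lower bounds do not settle what is possible. Capacity results such as [5, 6] concern exact sums over a finite field. The bounds in [7] assume that the server sees only a sum in a finite group. The closest result is that of Chen, Özgür, Cormode and Bharadwaj [8, Lemma 3.2]: in any secure protocol, every client must send at least the rate–distortion function of the sum. At the accuracy of one-bit quantization, this gives $\frac12\log M$ bits per coordinate, whereas the standard protocol spends $\log M$.

This paper closes that gap for one-shot, information-theoretically secure protocols that resist a constant fraction of colluders. It does so for all ranges and all bit budgets at once. Put
$$\Lambda=\sum_m\sigma_m,\qquad \ell_m=\Lambda2^{-b_m},\qquad \Phi(\boldsymbol b)=\max_m\ell_m^2+\sum_m\ell_m\min\{\ell_m,\sigma_m\}.\tag{1}$$
Theorem 1 gives a scheme, Masked Adaptive Quantization (MAQ), with error $O(\Phi)$. Theorem 2, the main result, shows that every protocol in this class has error $\Omega(\Phi)$. The first term of $\Phi$ corresponds to the bound of [8]. The second says that the clients' quantization errors accumulate even when the protocol has no additive structure. The constants are large and have not been optimized, so the conclusions are about scaling in $M$.

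Section 2 describes the model, and Section 3 presents MAQ. Section 4 states the matching bounds, Section 5 evaluates them on examples, and Section 6 concludes. Proofs are in the appendix.

**Notation.** Table 1 lists the main symbols. The letters $c,C$ denote positive universal constants.

*Table 1. Notations*

| Symbol | Meaning |
|---|---|
| $\mathbb M$, $d$ | client set $\{1,\dots,M\}$ with $M\ge2$; dimension |
| $x_m$, $\sigma_m$ | innovation of client $m$; bound on $\Vert x_m\Vert_\infty$ |
| $K_0$, $K_m$ | keys of the server and of client $m$ |
| $U_m$, $b_m$ | message of client $m$; its bits per coordinate |
| $D$ | worst-case mean squared error per coordinate |
| $t$, $\delta$ | number of colluders; statistical leakage |
| $\log$, $\log^+$ | binary logarithm; its positive part |
| $\Vert\cdot\Vert$ | Euclidean norm |

## 2 System Overview and Motivations

### 2.1 Federated Learning System with Masks

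Consider one aggregation step. Client $m$ holds $x_m\in[-\sigma_m,\sigma_m]^d$, where $\sigma_m>0$ is public. A trusted setup distributes keys $(K_0,\dots,K_M)$ that are independent of the inputs. The keys take values in standard Borel spaces and include all private randomness. They may be arbitrarily long, arbitrarily correlated, and tailored to the ranges and budgets.

In a *one-shot protocol*, client $m$ sends a single discrete message $U_m=E_m(x_m,K_m)$. The server computes an estimate $\hat S$ from $(K_0,U_1,\dots,U_M)$. All maps are measurable and otherwise unrestricted.

The protocol has *distortion* at most $D$ if, for all admissible inputs,
$$\mathbb E\Big\|\hat S-\sum_mx_m\Big\|^2\le dD.$$
It has *rates* $\boldsymbol b$ if $H(U_m\mid K_0)\le db_m$ bits for every distribution of the inputs. This includes every prefix-free code of expected length at most $db_m$. The option of skipping an upload adds at most one flag bit.

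For a coalition $T\subset\mathbb M$, the *view* of the server and $T$ is
$$\big(K_0,\ (K_j)_{j\in T},\ (U_j)_{j\notin T}\big).$$
Let $0\le t<M$. The protocol is *$(t,\delta)$-secure* if, whenever $|T|\le t$, any two inputs with the same value of $\sum_{j\notin T}x_j$ give views within total variation distance $\delta$. Security is *perfect* if $\delta=0$.

For $t=\delta=0$ this is condition (S1) of [8]. In cryptographic terms, the model is that of private simultaneous messages [9] with collusion [10].

### 2.2 Motivations

Without masks, independent stochastic rounding with $b_m\ge1$ bits has distortion at most $4\sum_m\sigma_m^24^{-b_m}$. Distortion $D$ is therefore attained with
$$b_m=\log^+\!\big(\sigma_m\sqrt{M/D}\big)+O(1).\tag{2}$$
Clients whose ranges total at most $\sqrt D$ can also stay silent, at an extra error of at most $D$. These are the two savings that AQG exploits, and the first question is whether they survive masking.

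The second question is what masking should hide. Revealing only the sum of the *quantized* innovations is not enough when clients use different grids. If the grid widths $w_m$ are linearly independent over the rationals, then $\sum_mw_mj_m$ determines every integer $j_m$. Security is therefore defined relative to the true sum. This is demanding even with a common grid, since the law of a sum of stochastically rounded numbers depends on more than their sum.

## 3 MAQ: Masked Adaptive Quantization

MAQ places the clients on nested grids modulo $4\Lambda$, as in lattice schemes for distributed linear functions [11, 12]. A hidden noise removes the high frequencies from the law of the quantized sum. The quantizers are designed so that the remaining frequencies depend only on the true sum.

### 3.1 Precision Selection Criterion

For a target $0<D\le\Lambda^2$, define
$$b_m^*=\log\frac{\Lambda}{\sqrt D}+\min\Big\{\frac12\log M,\ \log^+\frac{M\sigma_m}{\sqrt D}\Big\}.\tag{3}$$
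MAQ uses $\lceil b_m^*\rceil$ bits plus a universal constant. The criterion differs from (2) in two ways.

1. Every client pays the first term, however small its innovation is.
2. All clients with $\sigma_m^2\ge D/M$ receive the same precision $\log(\Lambda\sqrt{M/D})$. Compared with (2), such a client pays $\log(\Lambda/\sigma_m)$ extra bits.

### 3.2 Quantization Scheme

Let $\kappa$ be the probability density proportional to $(\sin(\pi y/8)/y)^4$. It is even and has finite variance. Its characteristic function $\hat\kappa$ vanishes outside $[-\pi/2,\pi/2]$.

Fix a smooth, odd, $2\pi$-periodic function $\eta$ with $\eta(\omega)=\omega$ on $[-\pi/2,\pi/2]$. Write $\eta(\omega)=\sum_{j\ne0}c_j\sin(j\omega)$ with $c_{-j}=-c_j$. Smoothness gives $\sum_jj^2|c_j|<\infty$.

For $r>0$ and $|z|\le r$, define a random integer $Q_r(z)$ as follows.

- If $r\ge1$, let $\Pr[Q_r(z)=j]=\kappa(j-z)$.
- If $r<1$, let $Q_r(z)=\sum_{j\ne0}j\,\Pi_j$, where the $\Pi_j$ are independent Poisson variables with means $r|c_j|+zc_j$.

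The first case rests on Widrow's quantization theorem [13]. The second encodes the input in the parameter of a discrete law, as in [14]. Its jump rates are chosen to give the same phase as the first case, so that the two can be mixed.

**Lemma 1.** *The quantizer satisfies $\mathbb EQ_r(z)=z$ and $\operatorname{Var}Q_r(z)\le C\min\{1,r\}$. There is a function $A_r$, independent of $z$, such that*
$$\mathbb Ee^{\mathrm i\omega Q_r(z)}=A_r(\omega)e^{\mathrm i\omega z}\qquad(|\omega|\le\pi/2).\tag{4}$$

**Algorithm 1 (MAQ).** The input consists of integers $b_m\ge0$. Set $w_m=4\ell_m$ and $w=\max_mw_m$. Run the following independently in each coordinate.

1. The setup draws independent masks $V_m$, uniform on $w_m\mathbb Z/4\Lambda\mathbb Z$, and an independent noise $N$ such that $N/w$ has density $\kappa$.
2. It gives $V_m$ to client $m$ and $K_0=\sum_mV_m-N\bmod4\Lambda$ to the server.
3. Client $m$ computes $q_m=w_mQ_{\sigma_m/w_m}(x_m/w_m)$. It sends $U_m=q_m+V_m\bmod4\Lambda$, which takes $b_m$ bits.
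4. The server outputs $\operatorname{tri}(\sum_mU_m-K_0)$. Here $\operatorname{tri}$ is the 1-Lipschitz triangle wave of period $4\Lambda$ that equals the identity on $[-\Lambda,\Lambda]$.

### 3.3 Augmented MAQ for Client Dropouts

Suppose that only a set $\mathbb M'$ of clients uploads, chosen independently of the keys and inputs. The model of [8] then supplies the server with an unmasking message that depends only on the keys and on $\mathbb M'$. This message is not counted in the rates.

Augmented MAQ supplies $\sum_{m\in\mathbb M'}V_m-N\bmod4\Lambda$ in place of $K_0$. Theorem 1 below then holds for the survivors' sum. Theorem 2 also applies in this model: take the run in which nobody drops out, and include the unmasking message in $K_0$.

## 4 Optimality Analysis

### 4.1 Security and Distortion Guarantee

**Theorem 1.** *For all $d$, all ranges and all integers $b_m\ge0$, MAQ is perfectly secure against every coalition and has distortion at most $C\Phi(\boldsymbol b)$.*

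Rounding real budgets down changes $\Phi$ by a factor of at most 4, so integrality is no restriction.

### 4.2 Lower Bound for Every One-Shot Protocol

The lower bound holds for perfect security and tolerates a small leakage.

**Assumption 1.** *The one-shot protocol has rates $\boldsymbol b$ and distortion at most $D$. It is $(t,\delta)$-secure with*
$$\delta\le c_0\varepsilon^4,\qquad\varepsilon=\min_m\frac{\min\{\ell_m,\sigma_m\}}{\Lambda},$$
*where $c_0>0$ is a sufficiently small universal constant.*

The first lemma adapts the argument of [8] to this setting.

**Lemma 2.** *Under Assumption 1, $\ell_m^2\le10D$ for every $m$.*

The second lemma contains the main work.

**Lemma 3.** *Under Assumption 1, let $B$ be a set of at most $t+1$ clients with $\sum_{m\in B}\sigma_m\le\Lambda/2$. Then*
$$\sum_{m\in B}\ell_m\min\{\ell_m,\sigma_m\}\le CD.$$

The proof reveals the keys of $B$ one at a time. Each key improves the best estimate of the sum, and the improvements total at most $D$.

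Suppose one client's improvement is small. Security allows us to change that client's input and then regard the new view as a fresh sample of the original experiment. Repeating this moves the estimate far beyond the client's own range while all other messages stay fixed. The client's message must therefore distinguish many values of the estimate, which forces its entropy to be large.

The repeated move is a lifted random walk in the sense of [17]. Its errors are controlled by a forward and a backward martingale, following Lyons and Zheng [15] and Naor et al. [16].

**Theorem 2.** *Under Assumption 1, in every dimension,*
$$D\ge c\Big(\max_m\ell_m^2+\frac{t+1}{M}\sum_m\ell_m\min\{\ell_m,\sigma_m\}\Big).$$
*In particular, if $t+1\ge\gamma M$, the optimal distortion lies between $c\gamma\Phi(\boldsymbol b)$ and $C\Phi(\boldsymbol b)$.*

**Corollary 1.** *Let $0<D\le\Lambda^2$.*

1. *MAQ attains distortion $D$ with $b_m\le b_m^*+C$.*
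2. *Under Assumption 1 with $t+1\ge\gamma M$,*
$$\frac1M\sum_m\max\{b_m^*-b_m,0\}\le C+\log\frac1\gamma.$$
3. *MAQ attains distortion $D$ with a common precision $\bar b\le2\log(\Lambda/\sqrt D)+C$. Under Assumption 1, for any $t$, every client has $b_m\ge\bar b/2-C$.*

See the appendix for the proofs.

## 5 Comparison Results

Table 2 evaluates the bounds for perfect security against a constant fraction of colluders. Entries are average bits per client and coordinate, up to additive constants, and $\beta\ge0$ is a precision parameter. The unmasked column is achieved as in Section 2.2. The last two columns are optimal values, by Theorems 1 and 2 and Corollary 1.

*Table 2. Cost of one aggregation step*

| Ranges | $D$ | Unmasked | Lower bound of [8] | Masked, adaptive | Masked, common precision |
|---|---|---|---|---|---|
| all equal to 1 | $M4^{-\beta}$ | $\beta$ | $\beta+\frac12\log M$ | $\beta+\log M$ | $\beta+\log M$ |
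| all equal to 1 | $M^{3/2}$ | $0$ | $\frac14\log M$ | $\frac12\log M$ | $\frac12\log M$ |
| half 1, half $2^{-\beta}$ | $M4^{-\beta}$ | $\beta/2$ | $\beta+\frac12\log M$ | $\beta+\log M$ | $\beta+\log M$ |
| $\sqrt M$ equal to 1, the rest $1/M$ | $\sqrt M$ | $0$ | $\frac14\log M$ | $\frac14\log M$ | $\frac12\log M$ |

The first row shows that the familiar $\log M$ expansion is necessary even for approximate sums and arbitrary encoders. The second shows that the earlier lower bound is also loose by a factor of two at coarser accuracy.

In the third row, adaptivity halves the unmasked traffic and saves nothing under masks. In the fourth, most clients could stay silent without masks. Under masks, adaptivity halves the traffic, which is the most that Corollary 1 permits.

## 6 Conclusion

For one-shot, information-theoretically secure aggregation with a trusted setup and a constant fraction of colluders, (1) gives the optimal worst-case distortion up to a constant factor. Criterion (3) gives the optimal precisions up to a constant number of bits per client on average. Under masks, a client's cost is governed mainly by the range of the whole sum, so most of the benefit of a small innovation is lost.

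The results concern a single aggregation step. They do not cover input-dependent interaction or purely computational security. When $t=o(M)$, it remains open whether the factor $(t+1)/M$ in Theorem 2 can be removed.

## References

[1] Y. Mao, Z. Zhao, G. Yan, Y. Liu, T. Lan, L. Song, W. Ding. Communication efficient federated learning with adaptive quantization. arXiv:2104.06023, 2021.

[2] J. Sun, T. Chen, G. B. Giannakis, Q. Yang, Z. Yang. Lazily aggregated quantized gradient innovation for communication-efficient federated learning. *IEEE TPAMI*, 2022.

[3] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *ACM CCS*, 2017.

[4] A. R. Elkordy, A. S. Avestimehr. HeteroSAg: Secure aggregation with heterogeneous quantization in federated learning. arXiv:2009.14388.

[5] Y. Zhao, H. Sun. Information theoretic secure aggregation with user dropouts. arXiv:2101.07750.

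[6] L. Yi, J. Zhu, K. Wan, X. Tang. The capacity of information-theoretic secure aggregation in federated learning. arXiv:2606.07277.

[7] W.-N. Chen, C. A. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. arXiv:2203.03761.

[8] W.-N. Chen, A. Özgür, G. Cormode, A. Bharadwaj. The communication cost of security and privacy in federated frequency estimation. arXiv:2211.10041.

[9] U. Feige, J. Kilian, M. Naor. A minimal model for secure computation. *STOC*, 1994.

[10] A. Beimel, A. Gabizon, Y. Ishai, E. Kushilevitz, S. Meldgaard, A. Paskin-Cherniavsky. Non-interactive secure multiparty computation. *CRYPTO*, 2014.

[11] D. Krithivasan, S. S. Pradhan. Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function. *IEEE Trans. Inf. Theory*, 2009.

[12] A. B. Wagner. On distributed compression of linear functions. *IEEE Trans. Inf. Theory*, 2011.

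[13] B. Widrow, I. Kollár, M.-C. Liu. Statistical theory of quantization. *IEEE Trans. Instrum. Meas.*, 1996.

[14] W.-N. Chen, A. Özgür, P. Kairouz. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. *ICML*, 2022.

[15] T. J. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.

[16] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[17] P. Diaconis, S. Holmes, R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 2000.

## Appendix A Mathematical Proof

Entropies in this appendix are in nats, and $h$ denotes differential entropy.

### A.1 Proof of Lemma 1

For $r\ge1$, Poisson summation gives
$$\sum_j\kappa(j-z)e^{\mathrm i\omega j}=\sum_k\hat\kappa(\omega+2\pi k)e^{\mathrm i(\omega+2\pi k)z}.$$
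For $|\omega|\le\pi/2$, only $k=0$ contributes. Taking $\omega=0$ shows that the probabilities sum to one, and (4) holds with $A_r=\hat\kappa$. The characteristic function of $Q_r(z)-z$ agrees with $\hat\kappa$ near zero. Hence $Q_r(z)-z$ has mean zero and the variance of $\kappa$.

For $r<1$, the Poisson means are nonnegative and summable. Since $c_j$ is odd in $j$,
$$\mathbb Ee^{\mathrm i\omega Q_r(z)}=\exp\Big(r\sum_j|c_j|(\cos j\omega-1)+\mathrm iz\eta(\omega)\Big).$$
This gives (4). The mean is $z\eta'(0)=z$, and the variance is $r\sum_jj^2|c_j|$. ∎

### A.2 Proof of Theorem 1

The coordinates are independent, so consider one of them. Let $\mathbb M'$ be the set of uploading clients, which is $\mathbb M$ if nobody drops out.

*Distortion.* The output is $\operatorname{tri}(\sum_{\mathbb M'}q_m+N)$. The function $\operatorname{tri}$ is 1-Lipschitz and fixes the true sum. By Lemma 1, the mean squared error is at most
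$$\mathbb EN^2+\sum_m\operatorname{Var}q_m\le Cw^2+C\sum_mw_m\min\{w_m,\sigma_m\}\le16C\Phi(\boldsymbol b).$$

*Security.* Fix $T$ and put $\mathbb H=\mathbb M'\setminus T$. The messages $(U_m)_{\mathbb H}$ are uniform. They, the keys $(K_m)_T$, and $Y=\sum_{\mathbb H}q_m+N$ are mutually independent. These three objects determine the view, because
$$K_0=\sum_{\mathbb H}U_m+\sum_{\mathbb M'\cap T}V_m-Y\pmod{4\Lambda}.$$
Only the law of $Y$ depends on the inputs. Its characteristic function vanishes for $|\omega|>\pi/(2w)$. For the other frequencies, (4) shows that it equals
$$\hat\kappa(w\omega)\,e^{\mathrm i\omega\sum_{\mathbb H}x_m}\prod_{m\in\mathbb H}A_{\sigma_m/w_m}(w_m\omega).$$
So the law of the view depends only on $\sum_{\mathbb H}x_m$. ∎

### A.3 Proof of Lemma 2

Let $W=(K_0,(U_j)_{j\ne m})$. Its law does not depend on $x_m$.

Take $s,s'\in[-\Lambda,\Lambda]^d$ with $\|s-s'\|_\infty\le\sigma_m$. These are the sums of two admissible inputs that differ only at client $m$. Indeed, let the other clients' total be $(s+s')/2$, clipped coordinatewise to $[-(\Lambda-\sigma_m),\Lambda-\sigma_m]$.

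Any sum can be joined to zero by $\lceil\Lambda/\sigma_m\rceil$ such steps. Apply security with $T=\emptyset$ between consecutive steps and at both ends. Under every input, the law of $W$ is then within $\vartheta=3\delta\Lambda/\sigma_m$ of its law under the zero input.

Now let $x_j=\sigma_jY$, with $Y$ uniform on $[-1,1]^d$. The law of $(Y,W)$ is within $2\vartheta$ of the product of its marginals. Maximal coupling given $W$ yields a uniform $\tilde Y$, independent of $W$, with $\Pr[\tilde Y\ne Y]\le2\vartheta$. Thus
$$\mathbb E\|\hat S-\Lambda\tilde Y\|^2\le d(2D+16\vartheta\Lambda^2).$$
The Gaussian maximum-entropy bound gives
$$db_m\ln2\ge H(U_m\mid W)\ge I(\tilde Y;U_m,W)\ge d\ln(2\Lambda)-\frac d2\ln\big(2\pi e(2D+16\vartheta\Lambda^2)\big).$$
Hence $D+8\vartheta\Lambda^2\ge\ell_m^2/(\pi e)$. By Assumption 1, $8\vartheta\Lambda^2\le24c_0\ell_m^2$. Since $\pi e<10$, the lemma follows for small $c_0$. ∎

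### A.4 Proof of Lemma 3

Relabel the clients so that $B=\{1,\dots,|B|\}$. Steps 1–5 treat $\delta=0$, and Step 6 adds leakage.

**Step 1: dividing the distortion among the clients.** Let $Z_{ik}$, for $1\le i\le d$ and $k\ge1$, be independent and uniform on $[-1,1]$, and independent of the keys. Put
$$S_i=\frac\Lambda2\sum_{k\ge1}2^{-k}Z_{ik}\in[-\Lambda/2,\Lambda/2].$$
Clients in $B$ hold zero. The other clients split $S$ in proportion to their ranges. This is admissible because their ranges total at least $\Lambda/2$.

For $1\le m\le|B|+1$, define
$$\rho_m=1-\sum_{j<m}\frac{\sigma_j}{2\Lambda}\in[3/4,1],\qquad P_m=\big(Z_{ik}\mathbf 1\{|Z_{ik}|>\rho_m\}\big)_{i,k}.$$
Thus $P_m$ reveals the entries outside $[-\rho_m,\rho_m]$. Given $P_m$, the remaining entries are independent and uniform on that interval.

Let $\mathcal F_m$ be generated by $K_0,\dots,K_{m-1}$, by $U_m,\dots,U_M$, and by $P_m$. These $\sigma$-fields increase, because $U_m=E_m(0,K_m)$ for $m\in B$ and $P_m$ is a function of $P_{m+1}$. Put
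$$\psi_m=\mathbb E[S\mid\mathcal F_m],\qquad D_m=\frac1d\,\mathbb E\|\psi_{m+1}-\psi_m\|^2.$$
The estimate $\hat S$ is $\mathcal F_1$-measurable. Orthogonality of martingale differences therefore gives
$$\sum_{m\in B}D_m\le\frac1d\,\mathbb E\|S-\psi_1\|^2\le D.\tag{5}$$

It remains to show that $D_m\ge c\,\ell_m\min\{\ell_m,\sigma_m\}$. Fix $m\in B$ and write $\sigma=\sigma_m$, $U=U_m$ and
$$W=(K_0,\dots,K_{m-1},\,U_{m+1},\dots,U_M,\,P_m).$$
Then $\psi_m=\psi(W,U)$ for a measurable function $\psi$ with values in $[-\Lambda/2,\Lambda/2]^d$.

**Step 2: a move that preserves the law.** Fix a speed $v>0$ and draw an independent velocity $G\sim\mathcal N(0,I_d)$.

Let $k_i$ be the first $k$ with $|Z_{ik}|\le\rho_m$. It is a function of $P_m$. Since $\Pr[k_i\ge k]\le4^{1-k}$, we have $\mathbb E2^{k_i}\le4$.

Call coordinate $i$ *mobile* if $2^{k_i}v|G_i|\le\sigma/4$. For a mobile coordinate put $a_i=2^{k_i+1}vG_i/\Lambda$, so that
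$$|a_i|\le\frac{\sigma}{2\Lambda}=\rho_m-\rho_{m+1}.$$
Obtain $(Z',G')$ from $(Z,G)$ by applying the following rule to each mobile coordinate:

- If $|Z_{ik_i}+a_i|\le\rho_m$, add $a_i$ to $Z_{ik_i}$.
- Otherwise, leave $Z_{ik_i}$ unchanged and reverse the sign of $G_i$. Call this a *bounce*.

For fixed $P_m$ and $|G_i|$, this rule is a piecewise translation of $[-\rho_m,\rho_m]\times\{\pm\}$. It is a bijection: the interval that cannot advance in one direction fills the interval vacated in the other. Consequently, $(Z',G')$ has the law of $(Z,G)$, and $Z'$ gives the same $P_m$ as $Z$.

Form $S'$ from $Z'$ and set $X=S'-S$. Then $X_i=vG_i$ if coordinate $i$ advances, and $X_i=0$ otherwise. In particular, $\|X\|_\infty\le\sigma$. A bounce requires $|Z_{ik_i}|>\rho_{m+1}$, so
$$(X,G')\text{ is a function of }(P_{m+1},G).\tag{6}$$

Set $U'=E_m(X,K_m)$ and leave all other inputs and messages unchanged. Given $(Z,G)$, the keys have their original law, and clients $m,\dots,M$ now hold inputs with sum $S'$.

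Apply security to $T=\{1,\dots,m-1\}$, which has at most $t$ members. The new view has the same conditional law as if client $m$ held zero and the clients outside $B$ split $S'$. Therefore
$$(W,U',G',S')\ \overset{\text{law}}=\ (W,U,G,S).\tag{7}$$

**Step 3: forward and backward errors.** Put
$$R=\psi_{m+1}-\psi(W,U),\qquad\tilde R=\psi_{m+1}+X-\psi(W,U'),$$
so that
$$\psi(W,U')-\psi(W,U)=X+R-\tilde R.\tag{8}$$

Let $\mathcal H$ be generated by $\mathcal F_{m+1}$ and $G$. By (6), the variables $X$, $U'$ and $G'$ are $\mathcal H$-measurable. Since $G$ is independent of the original experiment,
$$\mathbb E[S\mid\mathcal H]=\psi_{m+1},\qquad\mathbb E[S'\mid\mathcal H]=\psi_{m+1}+X.$$
By (7), $\mathbb E[S'\mid W,U',G']=\psi(W,U')$. Hence
$$\mathbb E[R\mid W,U,G]=0,\qquad\mathbb E[\tilde R\mid W,U',G']=0.\tag{9}$$
Pythagoras' theorem and (7) also give
$$\mathbb E\|\tilde R\|^2=\mathbb E\|S'-\psi(W,U')\|^2-\mathbb E\|S-\psi_{m+1}\|^2=dD_m=\mathbb E\|R\|^2.$$

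**Step 4: repeating the move.** Construct a Markov chain $(U^j,G^j)_{0\le j\le n}$ with $W$ held fixed. Start from the law of $(W,U,G)$. At step $j$, draw $(U^j,G^j,X^j,R^j,\tilde R^j)$ from the conditional law of $(U',G',X,R,\tilde R)$ given $W$ and $(U,G)=(U^{j-1},G^{j-1})$.

By (7), the chain is stationary and each step has the law of the move above. In particular, $G^n$ is independent of $(W,U^n)$.

By the first identity in (9), the $R^j$ are pairwise orthogonal. The $\tilde R^j$ are also pairwise orthogonal: given $(W,U^j,G^j)$, all later steps are independent of $\tilde R^j$, whose conditional mean is zero. Thus
$$\mathbb E\Big\|\sum_jR^j\Big\|^2=\mathbb E\Big\|\sum_j\tilde R^j\Big\|^2=ndD_m.\tag{10}$$

Put $\tau=nv$. Both $k_i$ and $|G_i^j|$ are constant along the chain. Let $\mathcal E_i$ be the event that coordinate $i$ is immobile or bounces at some step.

- Outside $\mathcal E_i$, we have $\sum_jX_i^j=\tau G_i^0$ and $G_i^n=G_i^0$.
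- On $\mathcal E_i$, these identities fail by at most $2\tau|G_i^0|$ and $2|G_i^0|$, respectively.

The indicator of immobility is at most $4\cdot2^{k_i}v|G_i|/\sigma$. Given $(k_i,G_i)$, a mobile coordinate bounces in one move with probability $|a_i|/(2\rho_m)\le\frac43\,2^{k_i}v|G_i|/\Lambda$. Use $\mathbb E|G_i|^3<1.6$, $\mathbb E2^{k_i}\le4$, stationarity and a union bound over the steps. This gives
$$\mathbb E\big[(G_i^0)^2\mathbf 1_{\mathcal E_i}\big]\le\chi:=\frac{26\tau}{n\sigma}+\frac{9\tau}{\Lambda}.$$

Write $\psi^j=\psi(W,U^j)$. Summing (8) and using (10), we obtain
$$\mathbb E\|\psi^n-\psi^0-\tau G^0\|^2\le3d\,(4\tau^2\chi+2nD_m),\qquad\mathbb E\|G^n-G^0\|^2\le4d\chi.\tag{11}$$

**Step 5: from movement to entropy.** Let $\Gamma,\Gamma_1,\Gamma_2$ be fresh independent standard Gaussian vectors. For $u>0$, define
$$F(u)=h\big(\psi(W,U)+\sqrt u\,\Gamma\mid W\big),$$
which is finite because $\psi$ is bounded. Compare the laws
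$$\mathsf P=\operatorname{law}\big(W,\ G^0+\Gamma_1,\ \psi^0+\tau G^0+\tau\Gamma_2\big),\qquad\mathsf Q=\operatorname{law}\big(W,\ G^n+\Gamma_1,\ \psi^n+\tau\Gamma_2\big).$$

Under $\mathsf Q$, the last two components are independent given $W$. Their conditional mutual information under $\mathsf P$ is therefore at most $\mathrm{KL}(\mathsf P\|\mathsf Q)$. This mutual information equals $F(2\tau^2)-F(3\tau^2/2)$, because $G^0$ has covariance $I_d/2$ given $G^0+\Gamma_1$.

Conditioned on the whole chain, the last two components are Gaussian with the same covariance under both laws. Convexity of relative entropy and (11) give
$$F(2\tau^2)-F(3\tau^2/2)\le\frac{\mathbb E\|G^n-G^0\|^2}{2}+\frac{\mathbb E\|\psi^n-\psi^0-\tau G^0\|^2}{2\tau^2}\le d\Big(8\chi+\frac{3nD_m}{\tau^2}\Big).\tag{12}$$
The function $F$ does not depend on $v$ or $n$, so these may be chosen separately for each $\tau$.

Let $\lambda>0$ satisfy $D_m\le\lambda\min\{\lambda,\sigma\}$. For $\lambda\le\tau\le\Lambda$, take
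$$n=\Big\lceil\frac\tau\sigma\sqrt{\frac\tau\lambda}\,\Big\rceil,\qquad v=\frac\tau n.$$
Then $\tau/(n\sigma)\le\sqrt{\lambda/\tau}$ and $nD_m/\tau^2\le\lambda^2/\tau^2+\sqrt{\lambda/\tau}$. Hence
$$F(2\tau^2)-F(3\tau^2/2)\le d\Big(214\sqrt{\lambda/\tau}+72\,\tau/\Lambda\Big).\tag{13}$$

Set $\tau_j=10^7\lambda(4/3)^{j/2}$ and $u_j=3\tau_j^2/2$, so that $u_{j+1}=2\tau_j^2$. Let $J\ge0$ be the first index with $\tau_J>\Lambda/600$. Sum (13) over $\tau_0,\dots,\tau_{J-1}$. Both error terms form geometric series, so
$$F(u_J)-F(u_0)\le d\Big(\frac{214\cdot10^{-7/2}}{1-(3/4)^{1/4}}+\frac{72/600}{1-(3/4)^{1/2}}\Big)\le2d.$$
Also $F(u_J)\ge\frac d2\ln(2\pi eu_J)$. Since $W$ contains $K_0$,
$$\begin{aligned}db_m\ln2\ge H(U\mid W)&\ge I\big(U;\psi(W,U)+\sqrt{u_0}\,\Gamma\mid W\big)\\&=F(u_0)-\frac d2\ln(2\pi eu_0)\\&\ge d\Big(\ln\frac{\Lambda}{6\cdot10^9\lambda}-2\Big).\end{aligned}\tag{14}$$

Thus $\lambda\ge2^{-36}\ell_m$. This holds for every $\lambda>0$ with $D_m\le\lambda\min\{\lambda,\sigma\}$, so
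$$D_m\ge2^{-72}\ell_m\min\{\ell_m,\sigma_m\}.$$
Together with (5), this proves the lemma for $\delta=0$.

**Step 6: leakage.** If $\delta>0$, the two laws in (7) are within total variation distance $\delta$ and have the same $W$-marginal.

Use a maximal coupling given $W$, with fresh randomness, to replace $(U',G')$ by a pair $(U'',G'')$ such that $(W,U'',G'')$ has exactly the law of $(W,U,G)$. The pair changes with probability at most $\delta$. Hence the law of $(W,U'',G'',S')$ is within $2\delta$ of that of $(W,U,G,S)$.

Define
$$\bar\psi=\mathbb E[S'\mid W,U'',G''],\qquad\tilde R=\psi_{m+1}+X-\bar\psi,\qquad\zeta=\psi(W,U'')-\bar\psi.$$
The new pair depends only on $\mathcal H$ and the fresh randomness, so (9) holds with $(U'',G'')$ in place of $(U',G')$. Identity (8) gains the term $\zeta$.

The sums lie in a cube of diameter $\Lambda\sqrt d$, and the two laws just compared agree on their first three components. Therefore
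$$\mathbb E\|\zeta\|^2\le2\delta d\Lambda^2,\qquad\mathbb E\|\tilde R\|^2\le\mathbb E\|S'-\psi(W,U'')\|^2-\mathbb E\|S-\psi_{m+1}\|^2\le dD_m+2\delta d\Lambda^2.$$

Run Step 4 with this corrected move, which is exactly stationary. On the event that no pair is changed, the bounds involving $\mathcal E_i$ hold as before. The complementary event has probability at most $n\delta$.

The variables $\tau^{-1}\sum_jX_i^j-G_i^0$ and $G_i^n-G_i^0$ have $L^4$ norm at most $2\cdot3^{1/4}$. By Cauchy–Schwarz, the complementary event adds at most $\sqrt{3n\delta}$ to $\chi$. The sum of the terms $\zeta$ has second moment at most $2n^2\delta d\Lambda^2$. Consequently, the final bound in (12) is at most doubled and then increased by
$$Cd\big(\sqrt{n\delta}+\delta n^2\Lambda^2/\tau^2\big).\tag{15}$$

Take $\lambda=2^{-41}\ell_m$ and suppose that $D_m\le\lambda\min\{\lambda,\sigma\}$. At every scale used in Step 5, $n\le n\Lambda/\tau\le C\varepsilon^{-3/2}$, and there are at most $C/\varepsilon$ scales. The terms (15) therefore total at most
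$$Cd\big(\sqrt\delta\,\varepsilon^{-7/4}+\delta\varepsilon^{-4}\big)\le d$$
when $c_0$ is small. So (14) holds with 5 in place of 2, which gives $\lambda\ge2^{-40}\ell_m$, a contradiction.

Hence $D_m\ge2^{-82}\ell_m\min\{\ell_m,\sigma_m\}$, and (5) completes the proof. ∎

### A.5 Proof of Theorem 2

At most three clients have $\sigma_m>\Lambda/4$. By Lemma 2, together they contribute at most $30D$ to $\sum_m\ell_m\min\{\ell_m,\sigma_m\}$.

Place the other clients into blocks one by one. Close a block when it has $t+1$ members or total range at least $\Lambda/4$. Every block satisfies the hypotheses of Lemma 3, and there are at most $M/(t+1)+5\le6M/(t+1)$ blocks. Therefore
$$\sum_m\ell_m\min\{\ell_m,\sigma_m\}\le\frac{CM}{t+1}D.$$
Combining this with Lemma 2 gives the lower bound. Theorem 1 gives the matching upper bound. ∎

### A.6 Proof of Corollary 1

Let $\lambda_m=\max\{\sqrt{D/M},\,D/(M\sigma_m)\}$. Then
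$$\lambda_m\min\{\lambda_m,\sigma_m\}=\frac DM,\qquad\ell_m^*:=\Lambda2^{-b_m^*}=\min\{\sqrt D,\lambda_m\}.$$
Hence $\Phi(\boldsymbol b^*)\le2D$. Adding one bit to every budget at least halves $\Phi$, so Theorem 1 gives part 1.

For part 2, put $\phi_m=\ell_m\min\{\ell_m,\sigma_m\}$. If $\ell_m>\lambda_m$, then $\ell_m/\lambda_m\le M\phi_m/D$. Together with Lemma 2, this gives
$$\ell_m/\ell_m^*\le\sqrt{10}+M\phi_m/D.$$
By Theorem 2, the average of $M\phi_m/D$ over the clients is at most $C/\gamma$. Taking logarithms and applying Jensen's inequality proves part 2.

For part 3, a common value $\ell\le\Lambda$ gives $\Phi\le\ell^2+\ell\Lambda\le2\ell\Lambda$. By Theorem 1, it suffices to take $\ell$ to be a small constant multiple of $D/\Lambda$. This gives $\bar b\le2\log(\Lambda/\sqrt D)+C$. Finally, Lemma 2 gives $b_m\ge\log(\Lambda/\sqrt D)-2$ for every client. ∎
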